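# ON THE MAJORIZED OPERATORS OF ORTHOGONAL POLYNOMIAL DELTA ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delgado and Vidal (1999) derive the universal unbiasedness of an orthogonal series estimator from assumptions that include uniform $L_2$ boundedness of the operators with kernels $|K_m(x,z)|$. We study this assumption for polynomials orthonormal with respect to an arbitrary measure on the line with finite moments. The norm of the $m$-th operator is always $O(\log m)$, with an absolute constant. Its supremum over the measures carried by an infinite closed set $E$ is comparable to $\min\{\log(m+1),s(E)\}$, where $s(E)$ is the depth of the deepest Cantor configuration in $E$. Hence the assumption holds for every measure on $E$ if and only if $s(E)<\infty$. For a compactly supported measure with a nonzero absolutely continuous part, the norm is at least $(4/\pi^2-o(1))\log m$.

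**Keywords:** Delta estimators; Majorized operators; Christoffel–Darboux kernel; Lebesgue functions; Lacunary sets.

## 1. INTRODUCTION

Let $\mu$ be a finite Borel measure on $\mathbb R$. Whenever polynomials are involved, we assume that all its moments are finite. If its support has at least $m$ points, let $e_0,\dots,e_{m-1}$ be its orthonormal polynomials, and put

$$K_m(x,z)=\sum_{j=0}^{m-1}e_j(x)e_j(z).$$

Given a sample $X_1,\dots,X_n$ from a density $f\in L_2(\mu)$, the delta estimator $n^{-1}\sum_iK_m(x,X_i)$ has expected value $\alpha_m(f;x)=\int K_m(x,z)f(z)\,\mu(dz)$. The corresponding majorized operator and its norm are

$$\lfloor\alpha\rfloor_m(f;x)=\int|K_m(x,z)|f(z)\,\mu(dz),\qquad \Lambda_m(\mu)=\|\lfloor\alpha\rfloor_m\|_{L_2(\mu)\to L_2(\mu)}.$$

The norm $\Lambda_m(\mu)$ is at least one and does not change when $\mu$ is multiplied by a constant. Proposition 7 of Delgado and Vidal (1999) rests on the condition

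**O.1.** $\sup_m\Lambda_m(\mu)<\infty$.

They propose orthonormal polynomials as an application, but do not check O.1 for any of them. We ask how large $\Lambda_m(\mu)$ can be, and on which supports O.1 holds automatically.

For a general orthonormal system, the Hilbert–Schmidt norm gives $\Lambda_m\le\sqrt m$, and the Rademacher functions attain this order. We know of no better bound for the polynomials of an arbitrary measure. Logarithmic estimates of the Lebesgue function $L_m(x)=\lfloor\alpha\rfloor_m(1;x)$ are classical when the weight and the polynomials are bounded, see Alexits (1961). Badkov (2001, 2011) gives precise orders for special classes of weights. Obermaier and Szwarc (2008) obtain bounded Lebesgue constants for certain discrete measures. Belov, Mengestie and Seip (2011) characterize bounded discrete Hilbert transforms on exponentially sparse sequences by a condition of Muckenhoupt type. This is the closest precedent for our upper bound.

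Among lower bounds, Olevskii (1975) shows that uniformly bounded orthonormal systems have unbounded Lebesgue functions. Tao (2026) obtains the sharp constant $4/\pi^2$ for the mean of the Lebesgue function of Lagrange interpolation on an interval. Our results assume no bound on the polynomials or on the weight.

The relevant property of the support is the following.

**Definition 1** *Let $0<\eta\le1$. A tree of depth $0$ is a single point. A tree of depth $k\ge1$ and ratio $\eta$ is a set $A=A^-\cup A^+$, where $A^\pm$ are trees of depth $k-1$ and ratio $\eta$, and*

$$g_A:=\min A^+-\max A^->0,\qquad \operatorname{diam}A^\pm\le\eta\,g_A .$$

*The splitting number $s(E)$ of $E\subset\mathbb R$ is the supremum of the depths of the trees of ratio $1$ contained in $E$.*

This is a grid-free version of the splitting number that Bateman (2009) uses to describe finite unions of lacunary sets of finite order.

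Section 2 contains the upper bound, and Section 3 shows that it is sharp on every infinite closed set. Section 4 treats measures with an absolutely continuous part. Examples are in Section 5, and proofs are collected in Section 6. We write $\asymp$ for two-sided bounds up to positive constants.

## 2. A UNIVERSAL BOUND FOR THE MAJORIZED OPERATORS

For a kernel $T$, we denote by $\|T\|$ the norm of its integral operator in $L_2(\mu)$, and by $\|T\|_{HS}$ its norm in $L_2(\mu\times\mu)$.

**Theorem 1** *Let $\mu$ be a finite measure carried by a closed set $E\subset\mathbb R$, and let $T$ be a real kernel. Assume that*

**I.1.** *$(x-z)T(x,z)=\langle u(x),v(z)\rangle$ almost everywhere, for some $u,v\in L_2(\mu;\mathbb R^r)$.*

**I.2.** *$\|T\|\le1$.*

**I.3.** *$\|T\|_{HS}^2\le m$, where $m\ge1$.*

*Then, with $C_r$ depending only on $r$,*

$$\|\,|T|\,\|\le C_r\min\{\log(m+1),\,s(E)+1\}.$$

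The kernel $K_m$ satisfies I.1 with $r=2$, by the Christoffel–Darboux formula. It satisfies I.2 and I.3 because $\alpha_m$ is an orthogonal projection of rank $m$. This gives the following.

**Corollary 1** *There is an absolute constant $C$ such that, for every probability measure $\mu$ on $\mathbb R$ with finite moments and at least $m$ points in its support,*

$$\|L_m\|_{L_2(\mu)}\le\Lambda_m(\mu)\le C\log(m+1).$$

**Remark 1** *For $F\ge0$, $\lfloor\alpha\rfloor_m(F;x)$ is the supremum of $|\alpha_m(f;x)|$ over $|f|\le F$. Corollary 1 therefore says that choosing the worst perturbation separately at each $x$ costs only a logarithm in $L_2(\mu)$.*

## 3. NECESSARY AND SUFFICIENT CONDITIONS ON THE SUPPORT

For an infinite closed set $E$, let $\Lambda_m(E)$ be the supremum of $\Lambda_m(\mu)$ over the measures on $E$ with finite moments and at least $m$ points in their support.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every infinite closed set $E\subset\mathbb R$ and every $m\ge1$:*

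**(i)** $c\min\{\log(m+1),s(E)\}\le\Lambda_m(E)\le C\min\{\log(m+1),s(E)\}$.

**(ii)** *If $s(E)=\infty$, then $\Lambda_m(E)\ge\frac13\log_2m-1$.*

Thus $\Lambda_m(E)$ is either bounded or of exact order $\log m$. The unbounded case can be detected with a single measure.

**Corollary 2** *Let $E$ be infinite and closed. Condition O.1 holds for every measure on $E$ with finite moments and infinite support if and only if $s(E)<\infty$. If $s(E)=\infty$, there is a probability measure with support $E$ and $\int e^{|x|}\mu(dx)<\infty$ such that $\Lambda_m(\mu)>\frac13\log_2m-1$ for infinitely many $m$.*

**Remark 2** *The constant in (ii) is the one that Fine (1949) found for the Walsh system. It satisfies $1/(3\log2)=0.48\ldots>4/\pi^2=0.40\ldots$, so the trigonometric constant is not extremal for $\Lambda_m$. We do not determine the best constant in Corollary 1.*

## 4. MEASURES WITH AN ABSOLUTELY CONTINUOUS PART

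Let $\mu$ be a probability measure with finite moments and infinite support, and let $\mu_{ac}=w\,dx$ be its absolutely continuous part. Write the recurrence as

$$xe_j=a_{j+1}e_{j+1}+b_je_j+a_je_{j-1},\qquad a_j>0,$$

and put $N_m=\sum_{j=1}^{m-1}a_j^{-1}$.

**Theorem 3** *Assume that $\mu_{ac}\ne0$.*

**(i)** *If $N_m\to\infty$, then for every Borel set $B$,*

$$\liminf_{m\to\infty}\frac1{\log N_m}\int_B\int_B|K_m(x,z)|\,\mu_{ac}(dx)\,\mu_{ac}(dz)\ge\frac4{\pi^2}\,\mu_{ac}(B).$$

*In particular, $\liminf\Lambda_m(\mu)/\log N_m\ge4/\pi^2$.*

**(ii)** *If the polynomials are dense in $L_2(\mu)$, then $\Lambda_m(\mu)\to\infty$.*

By (ii), a complete system of orthonormal polynomials can satisfy O.1 only when $\mu$ is singular.

**Corollary 3** *If $\mu$ has compact support and $\mu_{ac}\ne0$, then*

$$\big(4/\pi^2-o(1)\big)\log m\le\Lambda_m(\mu)\le C\log(m+1).$$

*The lower bound also holds for the norm of $\lfloor\alpha\rfloor_m$ in each $L_p(\mu)$, $1\le p<\infty$. Moreover, some probability density $f\in L_1(\mu)$ has $\sup_m\|\alpha_m(f)-f\|_{L_1(\mu)}=\infty$.*

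**Remark 3** *For the arcsine measure, $\Lambda_m$ is at most the Lebesgue constant, which is $(4/\pi^2)\log m+O(1)$. So the constant $4/\pi^2$ cannot be improved.*

## 5. SOME EXAMPLES

### 5.1. LACUNARY SUPPORTS

Let $E_d$ be the set of numbers in $[0,1)$ with at most $d$ binary digits equal to one.

**Proposition 1** *We have $\Lambda_m(E_d)\asymp\min\{\log(m+1),d\}$, uniformly in $m,d\ge1$. For $0<q<1$, condition O.1 holds for every measure with infinite support in $\{0,1,q,q^2,\dots\}$, with a bound depending only on $q$.*

This covers the little $q$-Jacobi polynomials, and also any other choice of masses on the same points.

### 5.2. THICK SUPPORTS

The integers contain the trees $\{\sum_{j<k}\epsilon_j3^j:\epsilon_j\in\{0,1\}\}$, so $s(\mathbb N)=\infty$. A nonempty perfect set contains trees of every depth: choose two of its points and argue by induction in small neighbourhoods of them. Hence $\Lambda_m(E)\asymp\log(m+1)$ for $E=\mathbb N$ and for every uncountable closed set $E$, however thin.

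### 5.3. CONTINUOUS SINGULAR MEASURES

Singularity cannot be strengthened to discreteness in Section 4. The example uses the familiar device of splitting nodes into very close pairs.

**Proposition 2** *There is a compactly supported probability measure without atoms for which $\lfloor\alpha\rfloor_m$ has norm at most $1+1/m$ in every $L_p(\mu)$, for all $m$.*

## 6. PROOFS

### 6.1. PROOFS OF SECTION 2

**PROOF OF THEOREM 1.**

We first prove a Hardy inequality with the absolute value inside the integral. The case $r=1$ is a discrete form of the theorem of Muckenhoupt (1972).

**Lemma 1** *Let $t$ be a measurable function with values in $\{1,\dots,L\}$, and let $a,b\in L_2(\mu;\mathbb R^r)$. Assume that, for every $j$,*

$$\iint_{\{t(x)\le j<t(z)\}}\langle a(x),b(z)\rangle^2\,\mu(dx)\,\mu(dz)\le M^2.$$

*Then the kernel $H(x,z)=|\langle a(x),b(z)\rangle|\,1_{\{t(x)<t(z)\}}$ satisfies $\|H\|\le c_rM$, where $c_0=0$ and $c_r=3c_{r-1}+5$.*

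**Proof.** We use induction on $r$. For $\varepsilon>0$, define

$$A_j=\varepsilon\,\mathrm{Id}+\int_{\{t\le j\}}aa^\top d\mu,\qquad B_j=\int_{\{t>j\}}bb^\top d\mu .$$

After increasing $M$ by an amount that tends to zero with $\varepsilon$, we have $\operatorname{tr}(A_jB_j)\le M^2$ for all $j$.

Set $j_0=1$, and let $j_{i+1}$ be the first $j$ with $A_j\ge4A_{j_i}$ in the order of symmetric matrices. If there is no such $j$, set $j_{i+1}=L+1$ and stop. Put $\Omega_i=\{j_i\le t<j_{i+1}\}$. The kernel $H$ is the sum of its restrictions $H_{i,d}$ to $\Omega_i\times\Omega_{i+d}$, with $d\ge0$. For fixed $d$, these blocks have disjoint rows and disjoint columns, so the norm of their sum is the largest of their norms.

For $d\ge1$,

$$\|H_{i,d}\|_{HS}^2\le\operatorname{tr}\big(A_{j_{i+1}-1}B_{j_{i+d}-1}\big).$$

This is at most $M^2$ when $d=1$. When $d\ge2$, we have $A_{j_{i+1}-1}\le4^{2-d}A_{j_{i+d}-1}$, so it is at most $4^{2-d}M^2$. The blocks with $d\ge1$ therefore contribute at most $3M$.

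Consider now $H_{i,0}$. Replacing $a,b$ by $A_{j_i}^{-1/2}a$ and $A_{j_i}^{1/2}b$, we may assume that $A_{j_i}=\mathrm{Id}$. Then $\operatorname{tr}B_{j_i}\le M^2$. By the stopping rule, some unit vector $e$ satisfies $\langle A_{j_{i+1}-1}e,e\rangle<4$. Write

$$\langle a(x),b(z)\rangle=\langle a(x),e\rangle\langle b(z),e\rangle+\langle a'(x),b'(z)\rangle,\qquad a',b'\in e^\perp .$$

On $\{(x,z)\in\Omega_i^2:t(x)<t(z)\}$ we have $t(z)>j_i$. So the first term has Hilbert–Schmidt norm at most $2M$ on that set. By the triangle inequality, $a'1_{\Omega_i}$ and $b'1_{\Omega_i}$ satisfy the hypothesis of the lemma in dimension $r-1$, with constant $3M$. Hence $\|H_{i,0}\|\le2M+3c_{r-1}M$. Add the two estimates and let $\varepsilon\to0$. ■

We use the two standard dyadic systems

$$\mathcal D^\theta=\big\{2^{-j}\big([0,1)+l+(-1)^j\theta\big):j,l\in\mathbb Z\big\},\qquad\theta\in\{0,1/3\}.$$

For an interval $I$ of either system, put

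$$T_I(x,z)=\frac{|\langle u(x),v(z)\rangle|}{|I|}\,1_{\{x,z\text{ lie in different halves of }I\}}.$$

Within one system, these kernels have disjoint supports and $\sum_IT_I\le|T|$.

Given $x<z$, choose $j$ with $3(z-x)\le2^{-j}<6(z-x)$. The endpoints of the intervals of length $2^{-j}$ in the two systems are at least $2^{-j}/3$ apart, so $(x,z]$ contains at most one of them. Thus, in one of the systems, the smallest interval containing $x$ and $z$ has length at most $6(z-x)$. It follows that

$$|T(x,z)|\le6\sum_\theta\sum_{I\in\mathcal D^\theta}T_I(x,z),\qquad x\ne z.\tag{1}$$

The restriction of $|T|$ to the diagonal acts as multiplication by $|T(x,x)|\,\mu(\{x\})$, which is at most one by I.2. It remains to bound $\sum_{I\in\mathcal D}T_I$ for one system $\mathcal D$.

Call a family $\mathcal F\subset\mathcal D$ *simple* if no member of $\mathcal F$ contains two disjoint members of $\mathcal F$.

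**Lemma 2** *If $\mathcal F$ is simple, then $\|\sum_{I\in\mathcal F}T_I\|\le4\sqrt r\,c_r$.*

**Proof.** By monotone convergence we may take $\mathcal F$ finite. Its maximal members are disjoint, and the members inside each of them form a chain. So it suffices to treat one chain. Adding intervals only increases the kernel, so we may assume that the chain is $I_1\supset\dots\supset I_L$, with each interval a half of the preceding one.

Let $I_{L+1}$ be a half of $I_L$. Put $t=j$ on $I_j\setminus I_{j+1}$ for $j\le L$, and $t=L+1$ on $I_{L+1}$. On $I_1\times I_1$, the kernel $\sum_jT_{I_j}$ is the sum of

$$H(x,z)=\frac{|\langle u(x),v(z)\rangle|}{|I_{t(x)}|}\,1_{\{t(x)<t(z)\}}$$

and the analogous kernel with the roles of the variables exchanged.

Fix $j\le L$ and $y\in I_{j+1}$. For $t(x)\le j<t(z)$, assumption I.1 gives

$$\frac{\langle u(x),v(z)\rangle}{|I_{t(x)}|}=\frac{x-y}{|I_{t(x)}|}\,T(x,z)-\frac{|I_j|}{|I_{t(x)}|}\,T(x,z)\,\frac{z-y}{|I_j|}.$$

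Each of the three fractions on the right depends on one variable and has modulus at most one. By I.2, the left side defines an operator of norm at most $2$ on this rectangle. Its rank is at most $r$, so its Hilbert–Schmidt norm is at most $2\sqrt r$. Lemma 1 gives $\|H\|\le2\sqrt r\,c_r$. The other kernel is treated in the same way. ■

We now divide $\mathcal D$ into simple families in two ways. The first is the heavy path decomposition of Sleator and Tarjan (1983). The second parallels the decomposition into rays of Bateman (2009).

Put $\tau(I)=\iint_{I\times I}T^2\,d\mu\,d\mu\le m$. Since $\tau$ is superadditive, each family

$$\{I:2^{j-1}<\tau(I)\le2^j\},\qquad1\le j\le\lceil\log_2m\rceil,$$

is simple. Consider next any finite family of intervals with $\tau\le1$. Inside each of its maximal members $I$, the sum of its kernels is dominated by $|T|1_{I\times I}$, which has Hilbert–Schmidt norm at most one. So the intervals with $\tau\le1$ contribute at most one. By (1) and Lemma 2, $\|\,|T|\,\|\le C_r\log(m+1)$.

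For the second bound, say that $I\in\mathcal D$ has *order at least $0$* if it meets $E$. Say that it has *order at least $j+1$* if it contains two disjoint intervals of $\mathcal D$ of order at least $j$. The intervals of order exactly $j$ form a simple family, and the intervals that miss $E$ contribute nothing. By the next lemma, no order exceeds $2s(E)+1$. So $2s(E)+2$ simple families suffice, and Theorem 1 follows from (1) and Lemma 2.

**Lemma 3** *If $I$ has order at least $2k$, then $E\cap I$ contains a tree of depth $k$ and ratio $1$.*

**Proof.** The case $k=0$ is clear. For $k\ge1$, $I$ contains disjoint intervals $J<J'$ of order at least $2k-1$. These contain, respectively, disjoint intervals $J_1<J_2$ and $J_3<J_4$ of order at least $2k-2$.

The distance from $J_1$ to the right endpoint of $J$ is a positive multiple of $|J_1|$. The distance from the left endpoint of $J'$ to $J_4$ is a positive multiple of $|J_4|$. Hence $\operatorname{dist}(J_1,J_4)\ge|J_1|+|J_4|$. The union of the trees that the induction hypothesis provides in $J_1$ and $J_4$ is the required tree. ■

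### 6.2. PROOFS OF SECTION 3

**PROOF OF THEOREM 2.**

The upper bound follows from Theorem 1, because $s(E)\ge1$. For the lower bounds we construct polynomial projections that are close to Haar projections.

The next lemma uses the orthogonal systems of Cauchy kernels of Clark (1972). Zeros of the Cauchy transform of a Cantor measure also appear in an example of Lacey, Sawyer and Uriarte-Tuero (2012).

**Lemma 4** *Let $\nu$ be a probability measure with finite support $A$, and let $G(y)=\int(x-y)^{-1}\nu(dx)$. The functions $(x-y)^{-1}$, where $y$ runs over the real zeros of $G$, are orthogonal in $L_2(\nu)$. Let $\Pi(x,z)$ be the kernel of the orthogonal projection onto the span of $m$ of them. Then there is a measure $\mu$ with support $A$ such that*

$$\Lambda_m(\mu)\ge\iint|\Pi|\,d\nu\,d\nu .$$

**Proof.** The inner product of two of the functions is $(G(y)-G(y'))/(y-y')=0$. Let $Q$ be the monic polynomial whose roots are the $m$ chosen zeros. The range of $\Pi$ is $\{R/Q:\deg R<m\}$. For $\mu=Q^{-2}\nu$, we therefore have

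$$\Pi(x,z)=\frac{K_m(x,z)}{Q(x)Q(z)}.$$

The function $|Q|$ has norm one in $L_2(\mu)$, and $\langle\lfloor\alpha\rfloor_m|Q|,|Q|\rangle_{L_2(\mu)}=\iint|\Pi|\,d\nu\,d\nu$. ■

Let $A$ be a tree of depth $k$, and let $\nu$ be the uniform probability on $A$. Its *nodes* are the subtrees of positive depth that occur in its recursive definition. The node $A$ has level $0$, and a node $I$ of level $l$ has $\nu(I)=2^{-l}$.

In the gap between $I^-$ and $I^+$, the function $G$ increases from $-\infty$ to $+\infty$, so it has exactly one zero $y_I$ there. Let $\psi_I$ be $(x-y_I)^{-1}$ divided by its norm, and put

$$\phi_I=\nu(I)^{-1/2}1_I,\qquad h_I=\nu(I)^{-1/2}(1_{I^+}-1_{I^-}).$$

**Lemma 5** *For each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ with the following property. In every tree of ratio $\eta\le\eta(\varepsilon)$, whatever its depth, $\|\psi_I-h_I\|_{L_2(\nu)}\le\varepsilon$ for all nodes $I$.*

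**Proof.** Assume that $\eta\le1/4$. After an affine change of variable, the gap of $I$ is $(-1,1)$, and $I^\pm\subset\pm[1,1+2\eta]$.

The $j$-th ancestor of $I$ has a gap of length at least $2\eta^{-j}$. Its half that does not contain $I$ has mass $2^{j-1}\nu(I)$. Summing over $j\ge1$, we obtain for $|y|\le1/2$

$$\int_{A\setminus I}\frac{\nu(dx)}{|x-y|}\le\eta\,\nu(I),\qquad\int_{A\setminus I}\frac{\nu(dx)}{|x-y|^2}\le\eta^2\nu(I).$$

Hence $G(y)/\nu(I)=y/(1-y^2)+O(\eta)$ on $[-1/2,1/2]$, with an absolute constant. For small $\eta$, this gives $y_I=O(\eta)$.

It follows that $(x-y_I)^{-1}=\pm1+O(\eta)$ on $I^\pm$, and that the restriction of this function to $A\setminus I$ has norm at most $\eta\,\nu(I)^{1/2}$. Thus $\|\psi_I-h_I\|=O(\eta)$. ■

**Lemma 6** *A tree of ratio $1$ and depth $k(\ell+1)$ contains a tree of ratio $2^{-\ell}$ and depth $k$.*

**Proof.** In a tree of ratio $1$, the diameter of each half of a node is at most half the diameter of the node. Inside each of $A^\pm$, descend $\ell$ further levels. This gives two trees of depth $(k-1)(\ell+1)$ and diameter at most $2^{-\ell}g_A$, at distance at least $g_A$ from each other. Apply the induction hypothesis to both. ■

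**Lemma 7** *Let $\mu_0$ and $\mu_1$ have disjoint finite supports, with $N$ points and at least $m$ points respectively. Let $Q$ be the monic polynomial of degree $N$ that vanishes on the support of $\mu_0$. Then*

$$\lim_{\delta\downarrow0}\Lambda_{N+m}(\mu_0+\delta Q^{-2}\mu_1)=\Lambda_m(\mu_1).$$

**Proof.** Identify $L_2$ with a Euclidean space by multiplying each coordinate by the square root of its mass. The polynomials of degree less than $N+m$ are spanned by the $N$ Lagrange polynomials of the support of $\mu_0$, together with $\delta^{-1/2}Qe_j$, $j<m$, where the $e_j$ belong to $\mu_1$.

The first $N$ vectors converge to nonzero multiples of the coordinate vectors of the support of $\mu_0$. The other $m$ vectors do not depend on $\delta$. So the projection matrices converge to the direct sum of an identity matrix and the projection matrix of $\mu_1$, the latter conjugated by the signs of $Q$. Since $\Lambda_m(\mu_1)\ge1$, the result follows. ■

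Now take a tree of depth $k\ge2$ and ratio $\eta(\varepsilon)$. Let $\Pi$ be the projection onto the span of the $\psi_I$ whose level is odd. Its rank $m_k$ is less than $2^k$.

*Part (i).* Take $\varepsilon=1/10$. Let $I$ have odd level, and let $J$ be its parent. Then $\Pi\psi_I=\psi_I$, $\Pi\psi_J=0$ and $\phi_I=(\phi_J\pm h_J)/\sqrt2$. By Lemma 5,

$$\|\Pi h_I\|\ge1-\varepsilon,\qquad\|\Pi\phi_I\|\le(1+\varepsilon)/\sqrt2 .$$

Therefore

$$-\frac4{\nu(I)}\int_{I^-}\int_{I^+}\Pi\,d\nu\,d\nu=\|\Pi h_I\|^2-\|\Pi\phi_I\|^2\ge\frac15 .$$

The rectangles $I^-\times I^+$ and $I^+\times I^-$ are pairwise disjoint, and there are $\lfloor k/2\rfloor$ odd levels. Summing gives

$$\iint|\Pi|\,d\nu\,d\nu\ge\lfloor k/2\rfloor/10.$$

Fix $\ell$ with $2^{-\ell}\le\eta(1/10)$. By Lemma 6, $E$ contains such a tree with

$$k=\min\{\lfloor s(E)/(\ell+1)\rfloor,\lfloor\log_2m\rfloor\},$$

provided that this number is at least $2$. Since $m_k<m$ and $E$ is infinite, Lemmas 4 and 7 give $\Lambda_m(E)\ge\lfloor k/2\rfloor/10$. Together with $\Lambda_m(E)\ge1$, this proves (i).

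*Part (ii).* If $s(E)=\infty$, Lemma 6 allows us to keep $k$ fixed and let $\varepsilon\to0$. Identify each tree with $\{-,+\}^k$. Then $\Pi$ converges to

$$\Pi^0(x,z)=\sum_{I\text{ of odd level}}h_I(x)h_I(z).$$

If $x$ and $z$ lie in different halves of a node of level $l$, then $\Pi^0(x,z)=(2^{l+1}-2)/3$ for even $l$, and $\Pi^0(x,z)=-(2^{l+1}+2)/3$ for odd $l$. These pairs have total mass $2^{-l-1}$. Hence

$$\iint|\Pi^0|\,d\nu\,d\nu\ge\frac13\sum_{l<k}(1-2^{-l})>\frac{k-2}3 .$$

By Lemma 4, for every $k\ge2$ there is a finitely supported measure $\mu$ on $E$ with

$$\Lambda_{m_k}(\mu)>(k-2)/3.\tag{2}$$

For $m\ge4$, take $k=\lfloor\log_2m\rfloor$ and apply Lemma 7. The case $m<4$ is trivial. ■

**PROOF OF COROLLARY 2.**

Sufficiency follows from Theorem 2. Suppose that $s(E)=\infty$. Removing $N$ points from $E$ leaves the splitting number infinite, because a tree of depth $k+N$ contains $2^N>N$ disjoint trees of depth $k$.

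Let a measure on $E$ with $N$ atoms be given, and choose $k\ge\max\{N,2\}$. By (2) and Lemma 7, we can add finitely many new atoms in $E$, with arbitrarily small masses, so that

$$\Lambda_m>(k-2)/3\ge\tfrac13\log_2m-1\qquad\text{for }m=N+m_k\le2^{k+1}.$$

This strict inequality survives the addition of any positive measure $\mu'$ for which $\int e^{|x|}\mu'(dx)$ is small enough. Indeed, the coefficients of $K_m$ depend continuously on the moments, and we may restrict the operator to the atoms already present.

Repeat the construction indefinitely. After the $j$-th step, also add a small mass at the $j$-th point of a sequence dense in $E$. Choose the masses so small that all earlier inequalities survive and $\int e^{|x|}d\mu$ stays bounded. The limit, once normalized, is the required measure. ■

### 6.3. PROOFS OF SECTION 4

**PROOF OF THEOREM 3.**

Step 2 below is a quantitative use of the idea of Breimesser and Pearson (2000) and Remling (2011) that Weyl functions become reflectionless on the absolutely continuous spectrum.

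Let $\rho(\beta,\beta')=|\beta-\beta'|/|\beta-\overline{\beta'}|$ on the upper half-plane $\mathbb C_+$, and let $G(\zeta)=\int(t-\zeta)^{-1}\mu(dt)$. The boundary values $G(x)$ exist almost everywhere, and $\operatorname{Im}G(x)=\pi w(x)$.

Fix a small $\varepsilon>0$. Up to a null set, $B\cap\{w>0\}$ is a countable disjoint union of bounded sets $D$ of positive measure, each with a constant $\gamma\in\mathbb C_+$ such that $\rho(G(x),\gamma)\le\varepsilon$ on $D$. Fix one such set and put $w_0=\operatorname{Im}\gamma/\pi$. On $D$,

$$\frac{1-\varepsilon}{1+\varepsilon}\le\frac w{w_0}\le\frac{1+\varepsilon}{1-\varepsilon}.\tag{3}$$

*Step 1. Three analytic functions.* Let $q_j(\zeta)=\int\frac{e_j(t)-e_j(\zeta)}{t-\zeta}\,\mu(dt)$. For $y_j=q_j(\zeta)+\beta e_j(\zeta)$ and $\delta=\operatorname{Im}\zeta$, the recurrence gives the standard identities

$$a_j(e_{j-1}y_j-e_jy_{j-1})=1,\qquad a_m\operatorname{Im}(y_m\bar y_{m-1})=\delta\sum_{j<m}|y_j|^2-\operatorname{Im}\beta,\tag{4}$$

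as well as $a_m\operatorname{Im}(e_m\bar e_{m-1})=\delta\sum_{j<m}|e_j|^2$. Put $M_\zeta(\beta)=a_my_m/y_{m-1}$, and define

$$X(\zeta)=M_\zeta(\bar\gamma),\qquad X_0(\zeta)=a_me_m(\zeta)/e_{m-1}(\zeta),\qquad Z(\zeta)=M_\zeta(G(\zeta)).$$

With $\chi_j=q_j+\bar\gamma e_j$, these identities give

$$\operatorname{Im}X=\frac{\operatorname{Im}\gamma+\delta\sum_{j<m}|\chi_j|^2}{|\chi_{m-1}|^2},\qquad\operatorname{Im}X_0=\frac{\delta\sum_{j<m}|e_j|^2}{|e_{m-1}|^2},\qquad X-X_0=\frac1{\chi_{m-1}e_{m-1}}.\tag{5}$$

Thus $X$ and $X_0$ map $\mathbb C_+$ into itself. Since $|X-\overline{X_0}|\ge2(\operatorname{Im}X\operatorname{Im}X_0)^{1/2}$, we have

$$\theta_m(\zeta):=\rho(X_0(\zeta),X(\zeta))\le\frac12\Big[\delta\sum_{j<m}|e_j|^2\Big(\operatorname{Im}\gamma+\delta\sum_{j<m}|\chi_j|^2\Big)\Big]^{-1/2}\le\frac1{\delta N_m}.\tag{6}$$

The last inequality follows from $a_j^{-1}\le|e_{j-1}\chi_j|+|e_j\chi_{j-1}|$ and the Cauchy–Schwarz inequality.

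For $\beta=G(\zeta)$, we have $y_j=\int e_j(t)(t-\zeta)^{-1}\mu(dt)$. Bessel's inequality and (4) give $a_m\operatorname{Im}(y_m\bar y_{m-1})\le-\delta|y_m|^2$. If $y_{m-1}$ vanished, so would $y_m$, contradicting (4). Hence $Z$ is analytic in $\mathbb C_+$, with $\operatorname{Im}Z\le0$.

For real $x$, the Möbius map $M_x$ has real coefficients and determinant $-1$. So $\beta\mapsto M_x(\bar\beta)$ is an isometry for $\rho$, and

$$\rho\big(\overline{Z(x)},X(x)\big)=\rho(G(x),\gamma)\le\varepsilon\quad\text{almost everywhere on }D.\tag{7}$$

*Step 2. The function $X$ is nearly constant.* Fix $\zeta\in\mathbb C_+$. Let $\omega=\omega_\zeta$ be the Poisson measure on $\mathbb R$ at $\zeta$, and let $X_*=X(\zeta)$. The functions

$$F_1=\frac{X-X_*}{X-\overline{X_*}},\qquad F_2=\frac{Z-\overline{X_*}}{Z-X_*},\qquad\Theta=\frac{X_0-X_*}{X_0-\overline{X_*}}$$

are analytic and bounded by one in $\mathbb C_+$. Since $F_1(\zeta)=0$, we have $\int F_1F_2\,d\omega=0$. By (7), $|\overline{F_1}-F_2|\le2\varepsilon$ almost everywhere on $D$. Therefore

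$$\int|F_1|^2d\omega=\int F_1\,(\overline{F_1}-F_2)\,d\omega\le2\varepsilon+2\omega(D^c).\tag{8}$$

*Step 3. The contribution of one scale.* Put $U=a_me_m-\overline{X_*}e_{m-1}$, so that $\Theta=\overline U/U$ on $\mathbb R$. The Christoffel–Darboux formula gives

$$|x-z|\,|K_m(x,z)|=\frac{|U(x)U(z)|}{2\operatorname{Im}X_*}\,|\Theta(x)-\Theta(z)|.$$

For real $x$, the function $\beta\mapsto\operatorname{Im}\beta/|a_me_m(x)-\beta e_{m-1}(x)|^2$ is positive and harmonic in $\mathbb C_+$. By (5), its value at $\beta=X(x)$ is $\operatorname{Im}\gamma$. Since $\rho(X(x),X_*)=|F_1(x)|$, Harnack's inequality yields

$$\frac{|U(x)|^2}{\operatorname{Im}X_*}\ge\frac{(1-|F_1(x)|)^2}{\operatorname{Im}\gamma}.$$

Consequently,

$$w_0\,|x-z|\,|K_m(x,z)|\ge\frac1{2\pi}(1-|F_1(x)|)(1-|F_1(z)|)\,|\Theta(x)-\Theta(z)|.\tag{9}$$

The function $\Theta$ is a finite Blaschke product. It carries $\omega$ to the Poisson measure of the disc at $\Theta(\zeta)$, whose density is at least $(1-\theta_m(\zeta))^2$. The mean distance between two independent uniform points of the unit circle is $4/\pi$. Hence

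$$\iint|\Theta(x)-\Theta(z)|\,\omega(dx)\,\omega(dz)\ge\frac4\pi\big(1-4\theta_m(\zeta)\big).$$

With $\varphi=1_{D^c}+|F_1|$, we also have

$$1_D(x)1_D(z)(1-|F_1(x)|)(1-|F_1(z)|)\ge1-\varphi(x)-\varphi(z).$$

Combine these two inequalities with (8), (9) and $|\Theta(x)-\Theta(z)|\le2$. For an absolute constant $C$, we obtain

$$J_m(\zeta):=w_0\iint_{D^2}|x-z|\,|K_m|\,d\omega_\zeta\,d\omega_\zeta\ge\frac2{\pi^2}-C\Big(\theta_m(\zeta)+\sqrt\varepsilon+\omega_\zeta(D^c)^{1/2}\Big).\tag{10}$$

*Step 4. Summing the scales.* The Poisson kernels $p_\delta(x)=\delta/(\pi(x^2+\delta^2))$ satisfy

$$\int_0^\infty\!\!\int_{\mathbb R}p_\delta(x-\xi)\,p_\delta(z-\xi)\,d\xi\,\frac{d\delta}\delta=\int_0^\infty p_{2\delta}(x-z)\frac{d\delta}\delta=\frac1{2|x-z|}.$$

Therefore

$$w_0\iint_{D^2}|K_m|\,dx\,dz=2\int_0^\infty\!\!\int_{\mathbb R}J_m(\xi+i\delta)\,d\xi\,\frac{d\delta}\delta.\tag{11}$$

The Poisson kernels form an approximate identity. So there is $\delta_0>0$, independent of $m$, such that

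$$\int_D\omega_{\xi+i\delta}(D^c)^{1/2}\,d\xi\le\sqrt\varepsilon\,|D|\qquad\text{for }\delta\le\delta_0 .$$

To prove (i), restrict the right side of (11) to $\xi\in D$ and $(\varepsilon N_m)^{-1}\le\delta\le\delta_0$. By (6) and (10),

$$\liminf_{m\to\infty}\frac{w_0}{\log N_m}\iint_{D^2}|K_m|\,dx\,dz\ge\Big(\frac4{\pi^2}-6C\sqrt\varepsilon\Big)|D|.$$

Multiply by $w_0$, use (3), sum over the sets $D$, and let $\varepsilon\to0$. This proves the first assertion. For the second, choose $B$ so that $\mu$ restricted to $B$ equals $\mu_{ac}$, and test $\lfloor\alpha\rfloor_m$ on $1_B$.

For (ii) we use two classical facts, see Akhiezer (1965, Chap. 2). An indeterminate measure for which the polynomials are dense in $L_2$ is discrete. For a determinate measure, $\sum_j|e_j(\zeta)|^2=\infty$ at every nonreal $\zeta$.

Under the hypotheses of (ii), $\mu$ is therefore determinate, and the first inequality in (6) shows that $\theta_m(\zeta)\to0$ for every $\zeta\in\mathbb C_+$. For small $\varepsilon$, (10) then bounds $\int_D\liminf_mJ_m(\xi+i\delta)\,d\xi$ below by a positive constant for all $\delta\le\delta_0$. Since $\int_0^{\delta_0}d\delta/\delta=\infty$, Fatou's lemma shows that (11) tends to infinity. By (3), so does $\Lambda_m(\mu)$. ■

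**PROOF OF COROLLARY 3.**

For compact support the $a_j$ are bounded, so $N_m\ge c(m-1)$ for some $c>0$. The first assertion follows from Theorem 3 and Corollary 1.

The kernel $|K_m|$ is symmetric, so its operator norms in $L_p$ and in the dual space coincide. By the Riesz–Thorin theorem, they are at least $\Lambda_m(\mu)$.

In $L_1(\mu)$, the operators $\alpha_m$ and $\lfloor\alpha\rfloor_m$ have the same norm. The last assertion follows from the Banach–Steinhaus theorem, since probability densities span $L_1(\mu)$. ■

### 6.4. PROOFS OF SECTION 5

**PROOF OF PROPOSITION 1.**

Consider orders with respect to $E_d$ and $\mathcal D^0$. Let $I\subset[0,1)$ be a dyadic interval whose left endpoint has $i\le d$ digits equal to one. It contains two disjoint intervals whose left endpoints have exactly $i+1$ such digits. Among any two disjoint dyadic subintervals of $I$, one has a left endpoint with at least $i+1$ such digits. By induction, $I$ has order $d-i$. So $[0,1)$ has order $d$, and Lemma 3 gives $s(E_d)\ge\lfloor d/2\rfloor$.

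Conversely, we claim that a dyadic interval containing a tree $A\subset E_d$ of ratio $1$ and depth $3k$ has order at least $k$. For $k\ge1$, choose $j$ with $g_A/2<2^{-j}\le g_A$. Each of $A^\pm$ is cut by at most two points of $2^{-j}\mathbb Z$. So one of its four subtrees of depth $3k-3$ lies in a single dyadic interval of length $2^{-j}$. The two intervals obtained in this way are disjoint, and the claim follows by induction. Thus $s(E_d)\le3d+2$, and Theorem 2 gives the first assertion.

Finally, any tree $A\subset\{0,1,q,q^2,\dots\}$ of depth $2$ satisfies

$$\operatorname{diam}A^+\ge(q^{-1}-1)\min A^+\ge(q^{-1}-1)\,g_A .$$

So its ratio is at least $q^{-1}-1$. By Lemma 6, the splitting number of this set is finite. ■

**PROOF OF PROPOSITION 2.**

Let $\mu_1$ be a unit point mass. Obtain $\mu_{j+1}$ from $\mu_j$ by moving half of a heaviest atom a small distance $d_j$ to the right. Then $\mu_m$ has $m$ atoms, each of mass at most $2/m$, and its kernel satisfies $\int|K_m(x,z)|\,\mu_m(dz)=1$ at each atom.

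The kernel depends continuously on the moments. Hence there is $r_m>0$, smaller than the distance between any two atoms of $\mu_m$, with the following property. Every measure obtained by spreading each atom $x$ of $\mu_m$ over $[x,x+r_m]$ has $L_m\le1+1/m$ on its support.

Choose the $d_j$ successively so that $\sum_{j\ge m}d_j\le r_m$ for every $m$. The weak limit $\mu$ is of the form just described for every $m$. It therefore has no atoms, and Schur's test gives the stated bound in every $L_p(\mu)$. ■
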